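\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\hh}{\mathcal H}
\newcommand{\zz}{\mathcal Z}
\newcommand{\dec}{\mathsf d}
\newcommand{\exc}{\operatorname{exc}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hs}{\mathsf{HS}}

\title{\bf The Optimal Trade-off Between Samples and Decoding\\ in Low-Rank Structured Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

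\begin{abstract}
\noindent We determine how much low-rank relations among surrogate outputs can help in structured prediction. Let $d$ be the number of input features, $k$ the rank, $m$ the effective dimension of the surrogate noise, and $L$ the log-cardinality (or squared Gaussian width) of the output space. For learners that call the decoder at most $Q$ times, the minimax excess risk from $n$ examples at noise level $\sigma$ is, up to absolute constants,
\[
\sigma\sqrt{\frac kn\Big(d+L+\min\Big\{\sqrt{dm},\ \frac{dL}{k+\log Q}\Big\}\Big)} .
\]
This rate can be polynomially smaller than any bound obtained through the surrogate risk, even with a single call. The algorithms attaining it never use the coding function explicitly. The lower bound is unconditional. It shows that reaching the statistically optimal rate can take exponentially many calls to the decoder.
\end{abstract}

\section{Introduction}

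In structured prediction the output is a ranking, a matching, a point on a manifold, or another object that cannot simply be averaged. Surrogate methods embed the labels in a Hilbert space and solve a regression problem there. They return to the output space through a \emph{decoder}, which minimizes a linear function over the possible outputs \cite{CRR16,CRR20}. The decoder is usually the only part of the method that knows the output space.

The surrogate regression has many coordinates, and it is natural to learn them jointly. Luise, Stamos, Pontil and Ciliberto \cite{LSPC19} did so with trace norm regularization, without explicit use of the embedding. Their bound has the same dependence on the sample size as that of ridge regression, with a constant that can be smaller when the outputs are related. Brogat-Motte et al.\ \cite{BM22} later proved improved bounds for a reduced-rank estimator. Both analyses control the regression error in the Hilbert norm and then apply a comparison inequality. They therefore pay for errors in every direction of the surrogate space, including directions that hardly affect the decision.

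This paper asks how large the gain from low rank really is, and which algorithms achieve it. The answer depends on how often the learner may call the decoder.

\paragraph{Contributions.} We find the minimax excess risk of low-rank structured prediction for every decoding budget $Q$, up to absolute constants (Theorem~\ref{thm:main}). The table lists the resulting values of $n\varepsilon^2/\sigma^2$, where $\varepsilon$ is the excess risk and the notation is that of the abstract.

\begin{center}
\begin{tabular}{lcl}
\toprule
Method & Decoder calls & $n\varepsilon^2/\sigma^2$\\
\midrule
Least squares, ignoring the rank & $1$ & $dL$\\
Best bound through the surrogate risk & $1$ & $k(d+m)$\\
Algorithm~\ref{alg:spec} & $1$ & $k(d+L+\sqrt{dm})$\\
Algorithm~\ref{alg:search} & $Q\ge e^{Ck}$ & $k(d+L+dL/\log Q)$\\
Statistical optimum & unlimited & $k(d+L)$\\
\bottomrule
\end{tabular}
\end{center}

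Statistically, $L$ plays the role that the number of tasks plays in multitask learning, and the dimension of the surrogate space is irrelevant. With one call, a spectral method reduces the dependence on that dimension from $m$ to $\sqrt{dm}$. It needs no eigenvalue gap and allows heteroscedastic noise. Our lower bound shows that, in the worst case over losses, nothing improves on the best of least squares and these two algorithms. It holds even for learners that see the embedded labels and have unlimited computation apart from decoding.

\paragraph{Paper Organization.} Section~\ref{sec:back} sets up the problem and Section~\ref{sec:alg} describes the algorithms. Section~\ref{sec:theory} states the bounds and compares them with earlier work. Section~\ref{sec:ex} gives examples and Section~\ref{sec:concl} lists open questions. Proofs are in the appendix.

\section{Background}\label{sec:back}

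We write $\lesssim$ and $\asymp$ for relations that hold up to absolute constants, and $C,c$ for positive absolute constants. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_\hs$ is the Hilbert--Schmidt norm.

\subsection{Surrogate Methods and the SELF Framework}

We observe i.i.d.\ pairs $(x_i,y_i)_{i=1}^n$ in $\mathcal X\times\mathcal Y$ and seek $f:\mathcal X\to\zz$ with small risk $\E\,\ell(f(x),y)$. The loss has the form
\[
\ell(z,y)=\ip{\theta_z}{\psi(y)},
\]
where $\psi$ maps into a separable Hilbert space $\hh$ and $\Theta=\{\theta_z:z\in\zz\}$ is a compact subset of its unit ball. Up to scaling, this includes the structure encoding loss functions (SELF) on compact spaces \cite{CRR16,LSPC19}, and in particular every loss on a finite set. The decoder is a fixed selection
\[
\dec(h)\in\operatorname*{argmin}_{z\in\zz}\ \ip{\theta_z}{h},\qquad h\in\hh .
\]
With $g_*(x)=\E[\psi(y)\mid x]$, the excess risk of $f$ is
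\[
\exc(f)=\E_x\big[\ip{\theta_{f(x)}}{g_*(x)}-\min_z\ip{\theta_z}{g_*(x)}\big].
\]
Define the seminorm $\|h\|_\ell=\sup_z|\ip{\theta_z}{h}|$. The optimality of $\dec(g(x))$ for $g(x)$ gives
\begin{equation}\label{eq:comp}
\exc(\dec\circ g)\ \le\ 2\,\E_x\|g(x)-g_*(x)\|_\ell\ \le\ 2\big(\E_x\|g(x)-g_*(x)\|^2\big)^{1/2}.
\end{equation}
The outer inequality is the comparison inequality of \cite{CRR16}. We work with the middle term.

\subsection{Learning with a Decoder}

The output space is typically too large to list, so we count how often a method consults it.

\begin{definition}
A \emph{$Q$-call learner} knows $\psi$, the input features and the numerical parameters of the problem. It receives the sample and may be randomized. To predict at $x$ it makes at most $Q$ adaptive queries $h\in\hh$, those made during training included. Each query returns $z=\dec(h)$ and $\theta_z$. The prediction is one of the returned outputs. The learner has no other access to $\Theta$, and its other computations are unrestricted.
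\end{definition}

The estimators of \cite{CRR16,LSPC19,BM22} are $1$-call learners. Methods that decode repeatedly during training have larger $Q$. We write $Q=\infty$ when any finite number of calls is allowed.

\section{Low-Rank Learning by Input Projection}\label{sec:alg}

Let $\phi:\mathcal X\to\R^d$ be a feature map. Put $\hat C=\frac1n\sum_i\phi(x_i)\phi(x_i)^\top$ and $\tilde x=\hat C^{-1/2}\phi(x)$. Let $\Phi\in\R^{n\times d}$ have rows $\tilde x_i^\top/\sqrt n$, so that $\Phi^\top\Phi=I$, and let
\[
M=\frac1n\sum_{i=1}^n\psi(y_i)\otimes\tilde x_i\ :\ \R^d\to\hh .
\]
All our estimators have the form
\begin{equation}\label{eq:est}
\hat f_P(x)=\dec(MP\tilde x),\qquad 0\preceq P\preceq I .
\end{equation}
The choice $P=I$ is least squares. The two algorithms below choose a matrix $P$ of trace $O(k)$. Neither tries to estimate the relevant subspace of $\hh$, which is the expensive part of low-rank regression.

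\paragraph{A spectral algorithm.} Classical reduced-rank regression \cite{Iz75} projects onto the top eigenvectors of $M^*M$. In structured prediction the variance of $\psi(y)$ depends on $x$, which can bias $M^*M$ by as much as $\sigma^2m/n$. Algorithm~\ref{alg:spec} removes this bias exactly, using the variance estimator of Hartley, Rao and Kiefer \cite{HRK69}. Below, $K_{\mathcal Y}$ is the matrix with entries $\ip{\psi(y_i)}{\psi(y_j)}$ and $\circ$ is the entrywise product.

\begin{algorithm}[ht]
\caption{\sc Debiased Spectral Projection}\label{alg:spec}
\begin{enumerate}
\item Set $R=I-\Phi\Phi^\top$ and solve $(R\circ R)D=\operatorname{diag}(RK_{\mathcal Y}R)$ for $D\in\R^n$.
\item Set $H=\frac1n\Phi^\top\big(K_{\mathcal Y}-\Diag(D)\big)\Phi$.
\item Return the projector $P$ onto eigenvectors for the $k$ largest eigenvalues of $H$.
\end{enumerate}
\end{algorithm}

\paragraph{An algorithm that searches the output space.} The vector $r_z=M^*\theta_z\in\R^d$ contains the regression coefficients of the scalar task $\ell(z,y)$. If all these tasks share $k$ features, a few well-chosen outputs reveal the features. Algorithm~\ref{alg:search} finds such outputs by decoding in random directions. It uses the convex set $\mathcal F=\{P:0\preceq P\preceq I,\ \tr P\le k\}$.

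\begin{algorithm}[ht]
\caption{{\sc Projection by Decoder Search}, with parameters $t$ and $\Delta$}\label{alg:search}
\smallskip
{\sc Probe}$(J)$: draw $\lceil e^t\rceil$ independent $v_l\sim N(0,I_d)$, compute $z_l=\dec(MJ^\top v_l)$, and return a $z_l$ that maximizes $\|Jr_{z_l}\|$.
\begin{enumerate}
\item Set $J_1=I$. For $j=1,\dots,2k$, let $\hat z_j=\textsc{Probe}(J_j)$ and let $J_{j+1}$ be the projector onto $\{r_{\hat z_1},\dots,r_{\hat z_j}\}^\perp$. Set $J=J_{2k+1}$ and $P_0=0$.
\item Let $z=\textsc{Probe}((I-P_0)^{1/2}J)$ and $w=Jr_z$. If $w^\top(I-P_0)w>2\Delta^2$, replace $P_0$ by its Hilbert--Schmidt projection onto $\{P'\in\mathcal F:w^\top(I-P')w\le\Delta^2\}$ and repeat this step.
\item Return $P=I-J(I-P_0)J$.
\end{enumerate}
\end{algorithm}

If a step is undefined or the budget of calls runs out, the algorithms return $P=0$. Both keep the loss trick of \cite{CRR16,LSPC19}.

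\begin{proposition}[Loss trick]
Algorithm~\ref{alg:spec} uses the labels only through $K_{\mathcal Y}$. Algorithm~\ref{alg:search} and the predictor \eqref{eq:est} use them only by evaluating $\ell(z,y_i)$ and minimizing weighted sums $\sum_i\alpha_i\ell(z,y_i)$ over $z$.
\end{proposition}

Indeed, $\ip{\theta_z}{Mv}=\sum_i\alpha_i\ell(z,y_i)$ for $\alpha=\Phi v/\sqrt n$, and $r_z=\frac1n\sum_i\ell(z,y_i)\tilde x_i$.

\section{Theoretical Analysis}\label{sec:theory}

Let $k\le d$, $m$ and $L$ be positive integers.

\begin{assumption}[Inputs]\label{a:in}
$\E\,\phi(x)\phi(x)^\top=I$ and $\|\phi(x)\|^2\le n/(8\log(10^4d))$ almost surely.
\end{assumption}

The first condition is a normalization, since our estimators are invariant under invertible linear changes of features. The second asks for $n\gtrsim d\log d$ when $\|\phi\|^2\lesssim d$.

\begin{assumption}[Noise and outputs]\label{a:noise}
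There is a positive trace-class operator $\Sigma$ such that $\xi=\psi(y)-g_*(x)$ satisfies $\E[e^{\ip h\xi}\mid x]\le e^{\ip h{\Sigma h}/2}$ for all $h\in\hh$. Moreover, for $\zeta\sim N(0,\Sigma)$,
\[
\|\Sigma\|\le\sigma^2,\qquad \|\Sigma\|_\hs^2\le\sigma^4m,\qquad \E\sup_z\ip{\theta_z}\zeta\le\sigma\sqrt{2L}.
\]
\end{assumption}

The noise may depend on $x$ and have dependent coordinates, and $\hh$ may be infinite dimensional. The bound on $\|\Sigma\|$ implies the second inequality if $\dim\hh\le m$, and the third if $|\zz|\le e^L$.

\begin{assumption}[Low rank]\label{a:rank}
$g_*=G\phi$ for an operator $G:\R^d\to\hh$ of rank at most $k$.
\end{assumption}

Nothing is assumed about the singular values of $G$. Let $\varepsilon_*(Q)$ be the infimum of those $\varepsilon$ for which some $Q$-call learner has excess risk at most $\varepsilon$, with probability at least $0.999$, for every loss and distribution satisfying Assumptions~\ref{a:in}--\ref{a:rank}.

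\begin{theorem}[Minimax rate for every decoding budget]\label{thm:main}
Let $k\le\min\{d,L\}$, $L\le m$ and $n\ge8d\log(10^4d)$. For every $Q\in\{1,2,\dots,\infty\}$,
\[
\varepsilon_*(Q)\ \asymp\ \sigma\sqrt{\frac kn\Big(d+L+\min\Big\{\sqrt{dm},\ \frac{dL}{k+\log Q}\Big\}\Big)} .
\]
\end{theorem}

Theorem~\ref{thm:main} is the combination of Theorems~\ref{thm:spec}, \ref{thm:search} and \ref{thm:low}.

\subsection{Excess Risk Bounds}

The first bound does not require exact low rank.

\begin{theorem}\label{thm:spec}
Under Assumptions~\ref{a:in} and \ref{a:noise}, let $G$ be any operator of rank at most $k$ and put $\mathsf a^2=\E\|g_*(x)-G\phi(x)\|^2$. With probability at least $0.999$, Algorithm~\ref{alg:spec} gives
\[
\exc(\hat f_P)\lesssim\sigma\sqrt{\frac{k(d+L+\sqrt{dm})}n}+\sqrt k\,\mathsf a .
\]
\end{theorem}

The term $\mathsf a$ also accounts for replacing an input kernel by $d$ fixed features.

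\begin{theorem}\label{thm:search}
There are absolute constants $C_0,C_1$ such that the following holds under Assumptions~\ref{a:in}--\ref{a:rank}. If $\log Q<C_1k$, take $P=I$. Otherwise run Algorithm~\ref{alg:search} with $t=\frac12\log Q$ and $\Delta=C_0\sigma\sqrt{(d+L+dL/t)/n}$. Then $\hat f_P$ is a $Q$-call learner and, with probability at least $0.999$,
\[
\exc(\hat f_P)\lesssim\sigma\sqrt{\frac kn\Big(d+L+\frac{dL}{k+\log Q}\Big)} .
\]
\end{theorem}

For $Q=\infty$, use any budget with $\log Q\ge L$. This theorem makes little use of the Hilbert structure, and it extends to arbitrary bounded losses with no embedding constant.

\begin{corollary}\label{cor:bdd}
Let $\ell$ be any loss with values in $[0,1]$ and let $|\zz|\le e^L$. Suppose that Assumption~\ref{a:in} holds, and that the functions $x\mapsto\E[\ell(z,y)\mid x]$ are linear in $\phi(x)$ and span a space of dimension at most $k$. Then the conclusion of Theorem~\ref{thm:search} holds with $\sigma=1$.
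\end{corollary}

\subsection{Lower Bounds}

\begin{theorem}\label{thm:low}
Under the conditions of Theorem~\ref{thm:main},
\[
\text{\rm(a)}\quad\varepsilon_*(Q)\gtrsim\sigma\sqrt{\frac{k(d+L)}n},\qquad\quad
\text{\rm(b)}\quad\varepsilon_*(Q)\gtrsim\sigma\sqrt{\frac kn\min\Big\{\sqrt{dm},\frac{dL}{k+\log Q}\Big\}} .
\]
The hard problems have $|\zz|\le e^L$, $\hh=\R^m$ and isotropic Gaussian noise. Both bounds persist if a call may instead return a sample from the Gibbs distribution proportional to $e^{-\ip{\theta_z}h}$.
\end{theorem}

For (b) we hide a few good outputs in the range of $G$, among exponentially many random ones. The decoder reveals a good output only if the query is already correlated with that range. The main step shows that no function of the data has such a correlation. It rests on the fact that, below the threshold $\sqrt{dm}$, the posterior of the shared input subspace concentrates as well as the uniform distribution does.

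\paragraph{Discussion.} Theorem~\ref{thm:main} has three consequences.

First, the surrogate risk overstates the cost of prediction. With isotropic Gaussian noise in $\R^m$, its minimax value at rank $k$ is of order $\sigma^2k(d+m)/n$ \cite{RT11}. No estimator analysed through the last term of \eqref{eq:comp} can therefore be guaranteed less than $k(d+m)$. Algorithm~\ref{alg:spec} improves this by a factor of order $\min\{m/L,\sqrt{m/d}\}$ when $m\ge d$.

Second, the gain from low rank has a sharp limit. If $m\ge dL^2$, no $Q$-call learner improves on the least-squares value $dL$ by more than a factor $O(1+\log Q)$ in the worst case, even at rank one.

Third, if $\sqrt{dm}\gg d+L$, the statistical optimum is attainable exactly when $k+\log Q\gtrsim\min\{d,L\}$. For small rank this means exponentially many calls.

Several ingredients have antecedents. The scale $\sqrt{dm}$ for estimating one singular subspace of a rectangular matrix is due to Cai and Zhang \cite{CZ18}; see \cite{ZCW22} for heteroscedastic noise and \cite{CCK26} for multitask learning. Statistical rates for singular vectors constrained to a known set appear in \cite{CLM21}. These works study subspace estimation, without a decoder. Random directions and hidden far points are the tools of Brieden et al.\ \cite{Br01} for approximating radii of convex bodies given by oracles. The first step of Algorithm~\ref{alg:search} is a weak greedy method, analysed by a determinant argument in the spirit of \cite{DPW13}. Within structured prediction, \cite{OBL17,NBR19} study the constants in comparison inequalities, and \cite{BGH20} gives minimax lower bounds for factor graph models. To our knowledge, no trade-off of the kind in Theorem~\ref{thm:main} was known.

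\section{Examples}\label{sec:ex}

\paragraph{Assignments and rankings.} Let $y$ be an $N\times N$ cost matrix whose entries have independent $1$-sub-Gaussian noise given $x$. Let $\Theta$ consist of the permutation matrices divided by $\sqrt N$. Then $\sigma=1$, $m=N^2$ and $L\asymp N\log N$. For $d=N$ and constant rank, the values of $n\varepsilon^2$ in the table of the introduction become
\[
\underbrace{N^2\log N}_{\text{least squares}},\qquad
\underbrace{N^2}_{\text{surrogate risk}},\qquad
\underbrace{N^{3/2}}_{\text{Algorithm \ref{alg:spec}}},\qquad
\underbrace{N\log N}_{\text{unlimited decoding}} .
\]
The same values hold for ranking $N$ items under the pairwise loss, scaled so that $\|\theta_z\|=1$, when all comparisons are observed and are independent given $x$.

\paragraph{Rank-one outputs.} Let $\Theta$ be the set of $N\times N$ matrices of rank one and unit norm, with noise as above. Decoding is a singular vector computation, $m=N^2$ and $L\asymp N$. For $d=N$ and $k=1$ the bounds are $N^{3/2}$ with one call and $N$ with unlimited calls. These agree with the conjectured computational threshold and the statistical threshold of tensor PCA \cite{RM14}. Theorem~\ref{thm:low} does not prove that conjecture, since it is a worst case over losses.

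\section{Conclusions}\label{sec:concl}

We have determined the value of low-rank relations between surrogate outputs for every decoding budget, and attained it with algorithms that keep the loss trick.

Two questions remain. The computational lower bound concerns methods that reach the output space only through its decoder. A method designed for one explicit loss may do better, and it would be useful to know for which losses this happens. Also, every example here carries a complete label. The nonlinear multitask setting of \cite{LSPC19}, in which each task has its own inputs, is not covered.

\begin{thebibliography}{99}\small
\bibitem{AGZ10} G. Anderson, A. Guionnet, O. Zeitouni. \emph{An Introduction to Random Matrices}. Cambridge University Press, 2010.
\bibitem{BGH20} K. Bello, A. Ghoshal, J. Honorio. Minimax bounds for structured prediction. arXiv:1906.00449, 2019.
\bibitem{Br01} A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lov\'asz, M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. \emph{Mathematika}, 2001.
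\bibitem{BM22} L. Brogat-Motte, A. Rudi, C. Brouard, J. Rousu, F. d'Alch\'e-Buc. Vector-valued least-squares regression under output regularity assumptions. \emph{JMLR}, 2022.
\bibitem{CCK26} T. Cai, A. Chakraborty, S. Kpotufe. The geometry of multitask learning: sharp rates for shared subspace estimation. arXiv:2610.40713, 2026.
\bibitem{CLM21} T. Cai, H. Li, R. Ma. Optimal structured principal subspace estimation: metric entropy and minimax rates. \emph{JMLR}, 2021.
\bibitem{CZ18} T. Cai, A. Zhang. Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. \emph{Annals of Statistics}, 2018.
\bibitem{CRR16} C. Ciliberto, L. Rosasco, A. Rudi. A consistent regularization approach for structured prediction. \emph{NeurIPS}, 2016.
\bibitem{CRR20} C. Ciliberto, L. Rosasco, A. Rudi. A general framework for consistent structured prediction with implicit loss embeddings. \emph{JMLR}, 2020.
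\bibitem{DPW13} R. DeVore, G. Petrova, P. Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. \emph{Constructive Approximation}, 2013.
\bibitem{HRK69} H. Hartley, J. Rao, G. Kiefer. Variance estimation with one unit per stratum. \emph{JASA}, 1969.
\bibitem{Iz75} A. Izenman. Reduced-rank regression for the multivariate linear model. \emph{Journal of Multivariate Analysis}, 1975.
\bibitem{LSPC19} G. Luise, D. Stamos, M. Pontil, C. Ciliberto. Leveraging low-rank relations between surrogate tasks in structured prediction. \emph{ICML}, 2019.
\bibitem{NBR19} A. Nowak-Vila, F. Bach, A. Rudi. Sharp analysis of learning with discrete losses. \emph{AISTATS}, 2019.
\bibitem{OBL17} A. Osokin, F. Bach, S. Lacoste-Julien. On structured prediction theory with calibrated convex surrogate losses. \emph{NeurIPS}, 2017.
\bibitem{RM14} E. Richard, A. Montanari. A statistical model for tensor PCA. \emph{NeurIPS}, 2014.
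\bibitem{RT11} A. Rohde, A. Tsybakov. Estimation of high-dimensional low-rank matrices. \emph{Annals of Statistics}, 2011.
\bibitem{Tr12} J. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 2012.
\bibitem{Ve18} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{ZCW22} A. Zhang, T. Cai, Y. Wu. Heteroskedastic PCA: algorithm, optimality, and applications. \emph{Annals of Statistics}, 2022.
\end{thebibliography}

\appendix
\section*{Appendix}
\begin{itemize}
\item Appendix~\ref{app:pre} proves two lemmas used for both algorithms.
\item Appendices~\ref{app:spec} and \ref{app:search} analyse Algorithms~\ref{alg:spec} and \ref{alg:search}.
\item Appendix~\ref{app:low} proves the lower bounds.
\item Appendix~\ref{app:aux} states the standard facts (F1)--(F4) and proves a bound for quadratic forms.
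\end{itemize}

\section{Error Decomposition}\label{app:pre}

Put $\tau=\sigma/\sqrt n$. By (F1), $\hat C\succeq I/2$ except with probability $10^{-4}$. In Appendices~\ref{app:pre}--\ref{app:search} we condition on inputs with this property. Then
\begin{equation}\label{eq:design}
\E_x\,\tilde x\tilde x^\top=\hat C^{-1}\preceq2I,\qquad (\Phi\Phi^\top)_{ii}\le2\|\phi(x_i)\|^2/n\le1/4 .
\end{equation}
Write $\psi(y_i)=G\phi(x_i)+e_i+\xi_i$ with $e_i=g_*(x_i)-G\phi(x_i)$. Correspondingly,
\[
M=S+N,\qquad S=G\hat C^{1/2},\qquad N=N_e+N_\xi ,
\]
where $N_e=\frac1n\sum_ie_i\otimes\tilde x_i$ and $N_\xi=\frac1n\sum_i\xi_i\otimes\tilde x_i$. We have $S\tilde x=G\phi(x)$. Since $\Phi^\top\Phi=I$, we also have $\|N_e\|\le\hat{\mathsf a}$, where $\hat{\mathsf a}^2=\frac1n\sum_i\|e_i\|^2$. Let
\[
s_z=S^*\theta_z,\qquad\delta=\sup_z\|N^*\theta_z\|=\sup_z\|r_z-s_z\| .
\]
The vectors $s_z$ span a space of dimension at most $k$.

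\begin{lemma}\label{lem:master}
For every $0\preceq P\preceq I$ with $\tr P\le3k$, possibly depending on the sample,
\[
\exc(\hat f_P)\lesssim\sqrt k\,\Big(\sup_z\|(I-P)s_z\|+\delta\Big)+\mathsf a .
\]
\end{lemma}
\begin{proof}
We have $MP\tilde x-g_*(x)=-S(I-P)\tilde x+NP\tilde x+(G\phi(x)-g_*(x))$. Let $\Pi'$ project onto the span of the vectors $(I-P)s_z$. Then
\[
\|S(I-P)\tilde x\|_\ell\le\sup_z\|(I-P)s_z\|\,\|\Pi'\tilde x\|,\qquad \|NP\tilde x\|_\ell\le\delta\|P\tilde x\| .
\]
By \eqref{eq:design}, $\E_x\|\Pi'\tilde x\|^2\le2k$ and $\E_x\|P\tilde x\|^2\le2\tr P^2\le6k$. Apply \eqref{eq:comp}.
\end{proof}

\begin{lemma}\label{lem:noise}
Let $\Pi$ project onto the range of $G$, and fix $v\in\R^d$. Conditionally on the inputs,
\[
\E\|N_\xi v\|_\ell\lesssim\tau\sqrt L\,\|v\|,\qquad
\E\sup_z\|N_\xi^*\theta_z\|\lesssim\tau\sqrt{d+L},\qquad
\E\|\Pi N_\xi\|\lesssim\tau\sqrt d .
\]
\end{lemma}
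\begin{proof}
For $T:\R^d\to\hh$, the variable $\ip T{N_\xi}_\hs=\frac1n\sum_i\ip{T\tilde x_i}{\xi_i}$ is sub-Gaussian with variance proxy $\|\Sigma^{1/2}T\|_\hs^2/n$. This is the variance of $\ip TZ_\hs/\sqrt n$, where $Z$ has $d$ independent $N(0,\Sigma)$ columns. Each of the three quantities is a supremum of such linear forms, so by (F2) we may replace $N_\xi$ by $Z/\sqrt n$.

Comparing with one fixed output gives $\E\|\zeta\|_\ell\le\sigma+2\sigma\sqrt{2L}$, which proves the first bound. The other two are Chevet's inequality (F2), for the set $\Theta$ and for the unit ball of the range of $G$, whose dimension is at most $k\le d$.
\end{proof}

\section{Analysis of the Spectral Algorithm}\label{app:spec}

\begin{proof}[Proof of Theorem~\ref{thm:spec}]
\textbf{Step 1: the correction removes the diagonal.} Let $h_i=(\Phi\Phi^\top)_{ii}\le1/4$. Since $R$ is a projector, row $i$ of $R\circ R$ has diagonal entry $(1-h_i)^2$ and off-diagonal sum $h_i(1-h_i)$. By Gershgorin's theorem, $R\circ R\succeq\frac38I$.

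Fix a unit vector $v\in\R^d$ and define
\[
u=\Phi v,\qquad b=(R\circ R)^{-1}(u\circ u),\qquad W=uu^\top-R\Diag(b)R .
\]
Then $W_{ii}=u_i^2-\sum_jR_{ij}^2b_j=0$. Also $\|u\|=1$, so $\|W\|_\hs\le1+\|b\|\le4$.

Put $\epsilon_i=e_i+\xi_i$. The matrix $R$ annihilates the columns of the design, so $RK_{\mathcal Y}R$ is unchanged if each $\psi(y_i)$ is replaced by $\epsilon_i$. Hence
\[
v^\top(M^*M-H)v=\frac1n\ip{u\circ u}D=\frac1n\sum_{i,j}(R\Diag(b)R)_{ij}\ip{\epsilon_i}{\epsilon_j}.
\]
Since $\|Nv\|^2=\frac1n\sum_{i,j}u_iu_j\ip{\epsilon_i}{\epsilon_j}$, the symmetric matrix $F=H-M^*M+N^*N$ satisfies
\[
v^\top Fv=\frac1n\sum_{i,j}W_{ij}\ip{\xi_i+e_i}{\xi_j+e_j}.
\]

\textbf{Step 2: a bound on $F$.} We bound the three parts of this sum, with total failure probability $4e^{-s}$.
\begin{itemize}
\item By Lemma~\ref{lem:chaos}, the part quadratic in $\xi$ is $O(\tau^2(\sqrt{ms}+s))$.
\item The part linear in $\xi$ is sub-Gaussian with variance proxy $64\tau^2\hat{\mathsf a}^2$. It is therefore $O(\tau\hat{\mathsf a}\sqrt s)=O(\tau^2s+\hat{\mathsf a}^2)$.
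\item The remaining part is at most $\|W\|\hat{\mathsf a}^2\le4\hat{\mathsf a}^2$ in absolute value.
\end{itemize}
Take $s=Cd$ and a union bound over a $1/4$-net of the unit sphere with at most $9^d$ points. Except with probability $10^{-4}$,
\[
\|F\|\lesssim\tau^2(d+\sqrt{dm})+\hat{\mathsf a}^2 .
\]

\textbf{Step 3: the discarded signal.} Since $(I-\Pi)M=(I-\Pi)N$,
\[
H=(\Pi M)^*\Pi M-(\Pi N)^*\Pi N+F .
\]
Thus $H$ is within $\gamma=\|\Pi N\|^2+\|F\|$ of $(\Pi M)^*\Pi M$, which has rank at most $k$. By Weyl's inequality, all eigenvalues of $H$ after the $k$-th are at most $\gamma$. A unit vector $v$ in the range of $I-P$ therefore has $\|\Pi Mv\|^2\le v^\top Hv+\gamma\le2\gamma$. As $S=\Pi M-\Pi N$, we get
\[
\sup_z\|(I-P)s_z\|\le\|S(I-P)\|\le3\sqrt\gamma .
\]

\textbf{Final step.} By Markov's inequality and Lemma~\ref{lem:noise}, each of the bounds
\[
\hat{\mathsf a}\lesssim\mathsf a,\qquad\|\Pi N\|\lesssim\tau\sqrt d+\hat{\mathsf a},\qquad\delta\lesssim\tau\sqrt{d+L}+\hat{\mathsf a}
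\]
fails with probability at most $10^{-4}$. Lemma~\ref{lem:master} completes the proof.
\end{proof}

\section{Analysis of the Search Algorithm}\label{app:search}

Here $\mathsf a=0$ and $N=N_\xi$. By Lemma~\ref{lem:noise} and Markov's inequality we can fix $C_0$ so that, except with probability $2\cdot10^{-4}$,
\begin{equation}\label{eq:good}
\delta\le\Delta,\qquad \E_{v\sim N(0,I)}\|Nv\|_\ell\le\Delta\sqrt t .
\end{equation}

\begin{lemma}\label{lem:probe}
Fix a sample satisfying \eqref{eq:good} and a matrix $J$ with $\|J\|\le1$. Suppose that $t\ge k$ and that $t$ exceeds a sufficiently large absolute constant. With probability at least $1-3e^{-t}$, the output $\hat z$ of {\sc Probe}$(J)$ satisfies
\[
\sup_z\|Jr_z\|\le8\|Jr_{\hat z}\|+16\Delta .
\]
\end{lemma}
\begin{proof}
Let $z_*$ attain $\rho=\sup_z\|Jr_z\|$, and let $\Pi'$ project onto the span of the vectors $Js_z$. We claim that each of the following fails with probability at most $e^{-t}$:
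\begin{enumerate}
\item[(i)] $\ip{Jr_{z_*}}{v_l}\le-\rho\sqrt t/2$ for some $l$;
\item[(ii)] $\|NJ^\top v_l\|_\ell\le4\Delta\sqrt t$ for all $l$;
\item[(iii)] $\|\Pi'v_l\|\le4\sqrt t$ for all $l$.
\end{enumerate}
For (i), each of the $\lceil e^t\rceil$ independent trials succeeds with probability at least $e^{-t/4}$, by (F3).

For (ii), the function $v\mapsto\|NJ^\top v\|_\ell$ is $\Delta$-Lipschitz. Adding an independent centered Gaussian vector to $J^\top v$ gives a standard Gaussian vector, so by Jensen's inequality and \eqref{eq:good} its mean is at most $\Delta\sqrt t$. Apply (F3) with deviation $\Delta\sqrt{6t}$ and take a union bound. The same argument proves (iii), with Lipschitz constant $1$ and mean at most $\sqrt k\le\sqrt t$.

Take $l$ from (i). The output $z_l$ minimizes $\ip{\theta_z}{MJ^\top v_l}=\ip{Jr_z}{v_l}$. Hence
\[
\rho\sqrt t/2\le|\ip{Jr_{z_l}}{v_l}|\le\|Js_{z_l}\|\,\|\Pi'v_l\|+\|NJ^\top v_l\|_\ell\le4\sqrt t\,\big(\|Js_{z_l}\|+\Delta\big).
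\]
Finally, $\|Js_{z_l}\|\le\|Jr_{z_l}\|+\Delta\le\|Jr_{\hat z}\|+\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:search}]
For $P=I$, \eqref{eq:comp} gives $\exc(\hat f_I)\le2\E_x\|N\tilde x\|_\ell$. By Lemma~\ref{lem:noise} and \eqref{eq:design}, this has expectation $O(\tau\sqrt{dL})$. If $\log Q<C_1k$, then $dL\lesssim kdL/(k+\log Q)$, and Markov's inequality proves the claim.

Now let $\log Q\ge C_1k$. Assume \eqref{eq:good}, and assume for the moment that every probe satisfies the conclusion of Lemma~\ref{lem:probe}.

\textbf{Step 1: the first loop gives $\sup_z\|Jr_z\|\le1152k\Delta$.} Put $\rho_j=\|J_jr_{\hat z_j}\|$, and note that $\|Jr_z\|\le\|J_jr_z\|$ for all $j$. If some $\rho_j\le\Delta$, the claim follows from Lemma~\ref{lem:probe}. Otherwise,
\[
\sup_z\|J_jr_z\|\le24\rho_j\qquad(j\le2k).
\]
Let $B$ have columns $r_{\hat z_1},\dots,r_{\hat z_{2k}}$ and singular values $\beta_1\ge\dots\ge\beta_{2k}$. By Gram--Schmidt, $\prod_j\beta_j=\prod_j\rho_j$. Since $B-J_jB$ has rank at most $j-1$, we have $\beta_j\le\|J_jB\|\le24\sqrt{2k}\,\rho_j$. Since every column of $B$ is within $\Delta$ of the span of the $s_z$, we have $\beta_j\le\sqrt{2k}\,\Delta$ for $j>k$.

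Using the first bound for $j\le k$ and the second for $j>k$ gives $\prod_{j>k}\rho_j\le(48k\Delta)^k$. So some $\rho_j$ is at most $48k\Delta$, and the claim follows.

\textbf{Step 2: the second loop makes $O(k^5)$ updates.} Let $P_*\in\mathcal F$ project onto the span of the vectors $Js_z$. Every $w=Jr_z$ satisfies $w^\top(I-P_*)w\le\Delta^2$, so $P_*$ belongs to each set onto which the algorithm projects.

An update from $P_0$ to $P_0^+$ has $w^\top(P_0^+-P_0)w\ge\Delta^2$. By Step 1, $\|P_0^+-P_0\|_\hs\ge\Delta^2/\|w\|^2\ge(1152k)^{-2}$. Projection onto a convex set containing $P_*$ therefore gives
\[
\|P_0^+-P_*\|_\hs^2\le\|P_0-P_*\|_\hs^2-(1152k)^{-4}.
\]
The initial squared distance is at most $k$, so there are at most $k(1152k)^4$ updates.

\textbf{Step 3: the output.} At termination, Lemma~\ref{lem:probe} gives
\[
\sup_z\|(I-P_0)^{1/2}Jr_z\|\le(8\sqrt2+16)\Delta\le28\Delta .
\]
Hence $\sup_z\|(I-P)s_z\|\le\sup_z\|(I-P_0)^{1/2}Js_z\|\le29\Delta$. Moreover, $0\preceq P\preceq I$ and $\tr P=\tr(I-J)+\tr(JP_0J)\le3k$. Lemma~\ref{lem:master} yields $\exc(\hat f_P)\lesssim\sqrt k\,\Delta$, which is the stated bound because $t\asymp k+\log Q$.

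\textbf{Final step.} The argument needs only the first $Ck^5$ probes to succeed, and each probe uses fresh randomness. Their total failure probability is at most $3Ck^5e^{-t}$, and the number of calls is at most $Ck^5\lceil e^t\rceil+1$. For $C_1$ large enough, these are at most $10^{-4}$ and $e^{2t}=Q$ respectively.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bdd}]
Take $\hh=\R^{\zz}$, $\psi(y)=(\ell(z,y))_z$, and let the $\theta_z$ be the coordinate vectors. Then Assumption~\ref{a:rank} holds. By Hoeffding's lemma, $\ip{\theta_z}{Nv}$ is sub-Gaussian with variance proxy $\|v\|^2/(4n)$. The sub-Gaussian maximal inequality over $\zz$ gives the first bound of Lemma~\ref{lem:noise} with $\sigma=1$. Applied over $\zz$ and a $1/2$-net of the unit sphere of $\R^d$, it gives the second. The preceding proof used Assumption~\ref{a:noise} only through these two bounds.
\end{proof}

\section{Lower Bounds}\label{app:low}

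Let $x$ be uniform on $\{\pm1\}^d$, let $\phi(x)=x$, and let $\psi(y)=y\sim N(Gx,\sigma^2I_m)$. We identify each output with its vector $\theta_z$. All three assumptions hold if $G$ has rank at most $k$ and $\Theta$ consists of at most $e^L$ points of the unit ball.

\subsection{Reduction to a Gaussian Matrix}

Put $\nu^2=\sigma^2/(2n)$ and
\[
Y=G+\nu\Gamma,
\]
where $\Gamma\in\R^{m\times d}$ has independent standard Gaussian entries. The sample can be simulated from $Y$. Draw the input matrix $X\in\R^{n\times d}$. By (F1), $X^\top X\preceq2nI$ except with probability $10^{-4}$. On that event, add to $YX^\top$ a matrix with independent centered Gaussian rows of covariance $\sigma^2I-\nu^2XX^\top\succeq0$. The columns of the result have the conditional law of the labels.

It therefore suffices to show that every learner that sees $Y$ has excess risk of the claimed order, with probability at least $0.003$, on some admissible problem.

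\subsection{Proof of Theorem~\ref{thm:low}(a)}

Let $(p,q)$ be $(k,d)$ or $(L,k)$. Take $\Theta=\{\pm p^{-1/2}\}^p\times\{0\}^{m-p}$. Let $G$ have independent $N(0,\nu^2)$ entries in its upper left $p\times q$ block and zeros elsewhere. Every such problem is admissible.

The entries of $\bar G=\E[G\mid Y]$ in this block are independent $N(0,\nu^2/2)$. For each $x$,
\[
\E\min_{\theta\in\Theta}\ip\theta{Gx}=-\sqrt{2/\pi}\;\nu\sqrt{pq},\qquad
\E\min_{\theta\in\Theta}\ip\theta{\bar Gx}=-\sqrt{1/\pi}\;\nu\sqrt{pq}.
\]
The second number is the best expected loss of a learner that sees $Y$, even if it knows $\Theta$. Hence $\E\exc\ge0.23\,\nu\sqrt{pq}$. Also $\exc\le2\E_x\|Gx\|\le2\|G\|_\hs$, so $\E\exc^2\le4\nu^2pq$. By the Paley--Zygmund inequality,
\[
\PP\big(\exc\ge0.115\,\nu\sqrt{pq}\big)\ge0.23^2/16>0.003 .
\]
The same bound then holds for some fixed $G$. The two choices of $(p,q)$ prove (a). \qed

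\subsection{Proof of Theorem~\ref{thm:low}(b)}

Put $t=k+\log Q$ and $\Lambda=\min\{\sqrt{dm},dL/t\}$. We use a large absolute constant $\kappa$ and a small absolute constant $c_0\le1$. The constants $C$ below depend on neither. If $\Lambda\le\kappa(d+L)$, then (b) follows from (a). Otherwise,
\begin{equation}\label{eq:regime}
m\ge\kappa^2\max\{d,L\},\qquad\min\{d,L\}\ge\kappa t .
\end{equation}

\textbf{Step 1: a random problem.} Draw the following independently:
\begin{itemize}
\item $A\in\R^{m\times k}$ with independent $N(0,1/m)$ entries;
\item a Haar-distributed $O\in SO(d)$, whose first $k$ columns form $U$;
\item $T=\lfloor e^L/2\rfloor$ \emph{decoys} $\vartheta_1,\dots,\vartheta_T\sim N(0,I_m/(4m))$.
\end{itemize}
Let $\mathcal N$ be a $1/2$-net of the unit sphere of $\R^k$ with $|\mathcal N|\le5^k\le e^L/2$. Call the vectors $Ab/2$, for $b\in\mathcal N$, the \emph{targets}. The set $\Theta$ consists of the decoys and the targets, and the decoder breaks ties in a fixed order with the decoys first. Set
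\[
G=\lambda AU^\top,\qquad\lambda^2=c_0\nu^2\Lambda .
\]

Let $\mathcal G$ be the event that the singular values of $A$ lie in $[1/2,2]$ and that every decoy satisfies $\|\vartheta_i\|\le1$ and $\|A^\top\vartheta_i\|\le1/32$. Given $\|A\|\le2$, (F3) and a union bound show that, with probability at least $1-e^{-L}$, all decoys satisfy
\[
\|\vartheta_i\|\le\frac{\sqrt m+2\sqrt L}{2\sqrt m},\qquad\|A^\top\vartheta_i\|\le\frac{\sqrt k+2\sqrt L}{\sqrt m}.
\]
By \eqref{eq:regime} and the singular value bound in (F3), $\PP(\mathcal G)\ge0.999$ for large $\kappa$.

On $\mathcal G$ the problem is admissible. At input $x$, the best target has conditional loss at most
\[
-\tfrac\lambda4\|A^\top AU^\top x\|\le-\tfrac\lambda{16}\|U^\top x\|,
\]
while every decoy has conditional loss at least $-\frac\lambda{32}\|U^\top x\|$. Thus
\begin{equation}\label{eq:gap}
\text{on }\mathcal G,\text{ predicting a decoy at }x\text{ has excess loss at least }\tfrac\lambda{32}\|U^\top x\| .
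\end{equation}

\textbf{Step 2: a run without targets.} Draw a test input $x$. Run the learner on $(Y,x)$ with a decoder that searches the decoys only, and let $h_1,\dots,h_Q$ be its queries, padded with zeros if necessary. They are functions of $Y$ and of variables independent of $(A,O,\Gamma)$, namely $x$, the decoys and the learner's coins. Put $r=\frac14\sqrt{L/m}$. We claim that, with probability at least $0.999$,
\begin{equation}\label{eq:decoy}
\text{for every }j\le Q,\text{ at least }e^{L/2}\text{ decoys satisfy }\ip{\vartheta_i}{h_j}\le-r\|h_j\| .
\end{equation}

Fix $Y$, $x$, the coins, and a sequence of fewer than $Q$ decoy indices. Let $h$ be the query that the learner would make after receiving those decoys as answers. The other decoys are independent of $h$. By (F3), each satisfies $\ip{\vartheta_i}h\le-r\|h\|$ with probability at least $e^{-L/4}$. The number that do so is binomial with mean at least $(T-Q)e^{-L/4}\ge e^{3L/4}/4$. By Chernoff's bound, it is below $e^{L/2}$ with probability at most $\exp(-e^{3L/4}/32)$.

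There are at most $QT^Q\le\exp(2QL)$ sequences, and $Q\le e^{L/\kappa}$ by \eqref{eq:regime}. A union bound proves the claim for large $\kappa$.

\textbf{Step 3: the posterior of $U$.} Put $\beta=\lambda^2/(m\nu^2)\le c_0\sqrt{d/m}$. Given $U$, the rows of $Y$ are independent $N(0,\nu^2(I+\beta UU^\top))$. By (F3) and $\beta m\le\sqrt{dm}$, with probability at least $0.999$,
\begin{equation}\label{eq:wishart}
\|Y^\top Y/\nu^2-mI\|\le C\sqrt{dm},\qquad\text{and hence}\qquad\|Y\|\le C\nu\sqrt m .
\end{equation}
Fix such a $Y$. The inverse of $I+\beta UU^\top$ is $I-\frac\beta{1+\beta}UU^\top$, and its determinant does not depend on $U$. The posterior of $O$ therefore has density proportional to $e^{V}$ with respect to Haar measure, where
\[
V(O)=\tr(U^\top BU),\qquad B=\frac{\beta}{2(1+\beta)}\big(Y^\top Y/\nu^2-mI\big).
\]
By \eqref{eq:wishart}, $\|B\|\le Cc_0d$, which is at most $d/64$ for small $c_0$.

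Let $\Omega$ be skew-symmetric, let $B'=O^\top BO$, and let $\Pi_k$ project onto the first $k$ coordinates. Then
\[
\frac{\mathrm d^2}{\mathrm ds^2}V(Oe^{s\Omega})\Big|_{s=0}
=\tr\big(\Pi_k(\Omega^2B'-2\Omega B'\Omega+B'\Omega^2)\big)\le4\|B\|\,\|\Omega\|_\hs^2 .
\]
Since $(d-2)/4-d/16\ge d/8$ for $d\ge8$, (F4) applies with $\varrho=d/8$.

Fix a unit vector $v\in\R^d$ and a column $u_j$ of $U$. Since $k<d$, the posterior is invariant under changing the signs of columns $j$ and $d$ of $O$. So $\ip{u_j}v$ has posterior mean zero, and by (F4) its variance is at most $8/d$. Consequently $\E[\|U^\top v\|\mid Y]\le\sqrt{8k/d}$. The function $O\mapsto\|U^\top v\|$ is $1$-Lipschitz, so (F4) gives
\begin{equation}\label{eq:post}
\PP\Big(\|U^\top v\|>C\sqrt{t/d}\ \Big|\ Y\Big)\le\frac1{1000Q}.
\end{equation}

\textbf{Step 4: no query is correlated with the targets.} Condition on a $Y$ satisfying \eqref{eq:wishart} and on the independent variables of Step 2. This fixes $h_1,\dots,h_Q$ and leaves the posterior of $(A,O)$ given $Y$ unchanged. Apply \eqref{eq:post} in the directions $Y^\top h_j$. With probability at least $0.999$,
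\[
\|U^\top Y^\top h_j\|\le C\nu\sqrt{mt/d}\;\|h_j\|\qquad\text{for all }j .
\]

Given $U$, we have $YU=\lambda A+\nu\Gamma U$, and $Y(I-UU^\top)$ is independent of the pair $(A,YU)$. Given $(U,Y)$, the entries of $A$ are therefore independent Gaussians with variance at most $1/m$ and mean
\[
\bar A=\frac{\lambda}{m\nu^2(1+\beta)}\,YU .
\]
By (F3), with probability at least $0.999$ we have $\|(A-\bar A)^\top h_j\|\le C\sqrt{t/m}\,\|h_j\|$ for all $j$. Combine the two estimates, and use $\lambda^2\le c_0\nu^2dL/t$ and $t\le L/\kappa$. For small $c_0$ and large $\kappa$,
\begin{equation}\label{eq:miss}
\|A^\top h_j\|\le C\Big(\frac\lambda\nu\sqrt{\frac t{dm}}+\sqrt{\frac tm}\Big)\|h_j\|
\le C\big(\sqrt{c_0}+\kappa^{-1/2}\big)\sqrt{\frac Lm}\,\|h_j\|\le r\|h_j\| .
\end{equation}

\textbf{Step 5: the two runs coincide.} Under \eqref{eq:miss}, every target has inner product at least $-r\|h_j\|/2$ with $h_j$. Under \eqref{eq:decoy}, some decoy has inner product at most $-r\|h_j\|$. By induction on $j$, the true decoder gives the same answers as the decoder of Step 2. The learner therefore predicts a decoy.

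If Gibbs queries are allowed, answer them in Step 2 by sampling among the decoys only, with independent coins. Steps 2--4 are unchanged, since the union bound covered every sequence of answers. Under \eqref{eq:decoy} and \eqref{eq:miss}, the targets have total Gibbs probability at most $5^ke^{-L/2}$ at each query. Given that it does not return a target, the true sampler has the law of the sampler on the decoys. The runs can thus be coupled with an additional failure probability of at most $Q5^ke^{-L/2}\le0.001$.

\textbf{Final step.} For each $x$ we have $\E\|U^\top x\|^2=k$ and $\E\|U^\top x\|^4=dk(k+2)/(d+2)\le3k^2$. By the Paley--Zygmund inequality, $\|U^\top x\|^2\ge k/2$ with probability at least $1/12$.

The failure probabilities above sum to less than $1/24$. So, with probability at least $1/24$, the event $\mathcal G$ holds, the learner predicts a decoy, and $\|U^\top x\|^2\ge k/2$. It follows that, with probability at least $1/48$ over everything except $x$, this joint event has probability at least $1/48$ over $x$. In that case the problem is admissible. Since the excess loss is nonnegative at every input, \eqref{eq:gap} then gives
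\[
\exc\ge\frac1{48}\cdot\frac\lambda{32}\sqrt{\frac k2}\ \gtrsim\ \sigma\sqrt{\frac{k\Lambda}n}.
\]
Hence this bound holds with probability at least $1/48$ on some fixed admissible problem. \qed

\section{Auxiliary Lemmas}\label{app:aux}

\paragraph{(F1) Matrix Chernoff bound \cite{Tr12}.} If $\E\,\phi\phi^\top=I$ and $\|\phi\|^2\le b$, then
\[
\PP(\hat C\not\succeq I/2)\le de^{-n/(8b)},\qquad\PP(\hat C\not\preceq2I)\le de^{-n/(3b)} .
\]

\paragraph{(F2) Talagrand's comparison and Chevet's inequality \cite[Sections 8.6--8.7]{Ve18}.} Let $(X_a)$ be a centered process and $(Z_a)$ a centered Gaussian process. If each $X_a-X_b$ is sub-Gaussian with variance proxy $\E(Z_a-Z_b)^2$, then $\E\sup_aX_a\lesssim\E\sup_aZ_a$. If $Z$ has $d$ independent columns distributed as $\zeta\sim N(0,\Sigma)$, and $\mathcal A$ lies in the unit ball of $\hh$, then
\[
\E\sup_{a\in\mathcal A}\|Z^*a\|\lesssim\E\sup_{a\in\mathcal A}|\ip a\zeta|+\sqrt{d\|\Sigma\|}.
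\]

\paragraph{(F3) Gaussian estimates \cite{AGZ10,Ve18}.} A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $u$ with probability at most $e^{-u^2/2}$. For $p\ge q$, the singular values of a $p\times q$ standard Gaussian matrix are within $\sqrt q+u$ of $\sqrt p$ with probability at least $1-2e^{-u^2/2}$. For all large $s$, $\PP(N(0,1)\ge\sqrt s/2)\ge e^{-s/4}$.

\paragraph{(F4) The Bakry--\'Emery criterion on $SO(d)$ \cite[Section 4.4 and Appendix F]{AGZ10}.} With the Hilbert--Schmidt metric, $SO(d)$ has Ricci curvature $(d-2)/4$, and its geodesics are $s\mapsto Oe^{s\Omega}$ with $\Omega$ skew-symmetric. Let $\mu$ have density proportional to $e^V$ with respect to Haar measure. Suppose that $V$ is smooth and that its second derivative along every geodesic is at most $((d-2)/4-\varrho)\|\Omega\|_\hs^2$, for some $\varrho>0$. Then every $1$-Lipschitz $f$ satisfies
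\[
\operatorname{Var}_\mu f\le1/\varrho,\qquad\mu(f\ge\E_\mu f+u)\le e^{-\varrho u^2/2}.
\]

The last lemma is the off-diagonal Hanson--Wright inequality for vectors, with its usual proof.

\begin{lemma}\label{lem:chaos}
Let $\xi_1,\dots,\xi_n$ be independent and centered, with $\E e^{\ip h{\xi_i}}\le e^{\ip h{\Sigma h}/2}$ for all $h$ and $\Sigma$ as in Assumption~\ref{a:noise}. Let $W$ be symmetric with zero diagonal. With probability at least $1-2e^{-s}$,
\[
\Big|\sum_{i,j}W_{ij}\ip{\xi_i}{\xi_j}\Big|\lesssim\sigma^2\|W\|_\hs\big(\sqrt{ms}+s\big).
\]
\end{lemma}
\begin{proof}
Call the sum $X$. The decoupling inequality \cite[Section 6.1]{Ve18} gives
\[
\E e^{uX}\le\E\exp\Big(4u\sum_{i,j}W_{ij}\ip{\xi_i}{\xi_j'}\Big),
\]
where $\xi'$ is an independent copy of $\xi$. Given $\xi'$, the exponent is linear in $\xi$. Replacing the $\xi_i$ by independent $N(0,\Sigma)$ vectors therefore cannot decrease the expectation. The same then applies to $\xi'$.

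Let $w_a$ and $\mu_b$ be the eigenvalues of $W$ and $\Sigma$. If $32u^2\sigma^4\|W\|^2\le1$, the Gaussian expectation equals
\[
\prod_{a,b}\big(1-16u^2w_a^2\mu_b^2\big)^{-1/2}\le\exp\big(16u^2\sigma^4m\|W\|_\hs^2\big).
\]
Chernoff's method and $\|W\|\le\|W\|_\hs$ give the claim.
\end{proof}

\end{document}
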